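# Learning an Entire Nonlinear Network from the Trajectory of a Single Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-driven networks of diffusively coupled agents in which only one agent is measured. The number of agents, the graph and the coupling functions are unknown, and no input can be applied. For a class of analytic couplings that includes the Cucker–Smale and saturating laws, we prove that one sample trajectory of one agent determines the whole network, up to renaming the hidden agents, provided that the couplings are nonlinear. This holds for every connected undirected graph, every choice of the measured agent, every sampling time, and i.i.d. sensor noise of unknown law. No genericity or coercivity condition is needed. For linear couplings the statement is false. We also give an estimator that converges to the coupling functions and, almost surely, returns the exact graph after finitely many samples.

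## I. Introduction

Flocks, vehicle formations and social groups are organized by two things: who interacts with whom, and according to which law. Neither is directly visible, so both must be inferred from motion. Often the experiment cannot be repeated, and most members of the group cannot be tracked.

Amini, Sun and Motee [1] addressed the first obstacle. They showed that a nonlinear coupling function can be learned from a single long trajectory, when the graph and its weights are known, all agents are measured, and a coercivity condition holds. Learning from many trajectories is studied in [2], [3]. The graph is also treated as unknown in [4]–[6], whose guarantees again require measurements of all agents.

Much less is known when agents are hidden. For linear networks, the structure generally cannot be recovered from partial measurements without prior information [7]. Existing methods recover the number of agents [8]–[10], the links among the measured agents [11], or the parameters of an all-to-all system in the mean-field limit [12]. Delay embedding [13] reconstructs a generic deterministic system only up to a change of coordinates, which erases the graph. The closest work is that of Vizuete and Hendrickx [14], who showed that nonlinearity can reduce the number of sensors needed; see [15] for continuous time. In [14] the graph is known and every node is excited by a known input.

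This paper makes two contributions. First, we show that a passive measurement of one agent determines a nonlinear network completely: its size, every edge, and the coupling function on every edge (Theorem 1). When all edges share one coupling function up to weights, as in [1], this gives an exact dichotomy. All graphs are identifiable from one agent if and only if the interaction is nonlinear (Corollary 1). Symmetric and cospectral graphs are included. Second, we give a strongly consistent estimator (Theorem 2). We work with the diffusion whose Euler scheme is the model of [1], and show that the estimator remains consistent for that recursion, with bounded noise, as its step tends to zero (Theorem 3).

The proof shows that the measurements determine the joint law of a growing family of functions of the hidden state, which we call virtual sensors. Several ingredients have precedents. Reversibility removes aliasing [16]. Shifts on path space reveal the reciprocal characteristics of a diffusion [17]. Quadratic variations reveal hidden Euclidean coordinates [18], and families of functions closed under inner products of gradients appear in geometry [19]. What is new is an induction that alternates these operations across an unknown graph, together with a proof that, for nonlinear couplings, it never stalls.

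*Mathematical Notations:* We write $x=[x^1;\dots;x^n]\in\mathbb R^{nd}$. The blocks indexed by a set $B$ form $x^B\in\mathbb R^B\cong\mathbb R^{d|B|}$, and $x[i\leftarrow u]$ is $x$ with $x^i$ replaced by $u$. Adjacency is denoted by $i\sim j$, the gradient in $x^i$ by $\nabla_i$, the derivative along a fixed vector $\xi$ by $\partial_\xi$, and the Laplace operator by $\Delta$. We set $\Gamma(F,G)=\nabla F\cdot\nabla G$. Objects belonging to a second network carry a tilde.

## II. Problem Statement

Consider $n\ge2$ agents with states in $\mathbb R^d$ that evolve on a graph $\mathcal G$ by

$$
dx^i_t=\sum_{j\sim i}\phi_{ij}\big(\|x^j_t-x^i_t\|\big)\,(x^j_t-x^i_t)\,dt+\sigma\,dw^i_t . \tag{1}
$$

Here $\phi_{ij}=\phi_{ji}$, $\sigma>0$, and the $w^i$ are independent standard Brownian motions. The initial state is arbitrary and independent of the noise. The couplings of [1] have the form $\phi_{ij}=k_{ij}\phi$ with $k_{ij}>0$ on edges. The only data are

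$$
y_k=x^1_{kh}+v_k,\qquad k=0,1,2,\dots, \tag{2}
$$

where $h>0$ is the sampling time. The sensor errors $v_k$ are i.i.d. with an arbitrary law $\nu$ and are independent of the state process. Only $d$ and $h$ are known.

We write $\theta=(\mathcal G,(\phi_{ij}),\sigma)$. Two networks are *isomorphic* if they coincide after a relabeling of the agents $2,\dots,n$. No method can distinguish isomorphic networks. The *problem* is to recover $\theta$ up to isomorphism from one realization of (2).

## III. Properties of the Dynamical Network

Every network in this paper satisfies the following two assumptions.

**Assumption 1.** Each $\phi_{ij}$ is an even real-analytic function on $\mathbb R$. As $r\to\infty$, it has a finite limit $\phi_{ij}(\infty)$, and
$$r\phi_{ij}'(r)\to0,\qquad r^2\phi_{ij}''(r)\to0,\qquad r^2\phi_{ij}(r)\to+\infty .$$

**Assumption 2.** The graph $\mathcal G$ is a connected undirected graph without loops or multiple edges. The limits $\phi_{ij}(\infty)$ on its edges are either all zero or all positive.

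The condition $r^2\phi_{ij}\to\infty$ keeps the group together, and repulsion at short range is allowed. The condition on the limits holds automatically when $\phi_{ij}=k_{ij}\phi$. We call a network *nonlinear* if none of its functions $\phi_{ij}$ is constant.

**Example 1.** Assumption 1 holds for the Cucker–Smale coupling $(1+r^2)^{-\alpha}$ with $0<\alpha<1$, including the value $\alpha=0.4$ simulated in [1]. It also holds for the saturating coupling $\tanh(r)/r$ and the attraction–repulsion coupling $a-be^{-r^2}$ with $a,b>0$.

For $z\in\mathbb R^d$, let

$$
f_{ij}(z)=\frac{2}{\sigma^2}\phi_{ij}(\|z\|)z=\nabla W_{ij}(z),\qquad W_{ij}(0)=0,\qquad s_{ij}=\frac2{\sigma^2}\phi_{ij}(\infty), \tag{3}
$$

with $f_{ij}=0$ and $s_{ij}=0$ when $i\not\sim j$. Define the energy and its effective potential by

$$
E(x)=\sum_{i<j,\ i\sim j}W_{ij}(x^i-x^j),\qquad V=V_E=\tfrac14\|\nabla E\|^2-\tfrac12\Delta E . \tag{4}
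$$

Then (1) reads $dx_t=-\frac{\sigma^2}{2}\nabla E(x_t)\,dt+\sigma\,dw_t$. The energy is invariant under translations in $\mathcal D=\{[u;\dots;u]:u\in\mathbb R^d\}$. Hence the average $\bar x_t=\frac1n\sum_ix^i_t$ is a Brownian motion, and the projection $x_{t,\perp}$ onto $\mathcal D^\perp$ is a gradient diffusion driven by independent noise.

**Proposition 1.**

(a) As $\|z\|\to\infty$, $Df_{ij}(z)\to s_{ij}I$ and $\|z\|D^2f_{ij}(z)\to0$.

(b) $E(x)/\log\|x\|\to\infty$ as $\|x\|\to\infty$ in $\mathcal D^\perp$. In particular, $\pi\propto e^{-E}dx$ defines a probability measure on $\mathcal D^\perp$.

(c) $\|\nabla V\|\le C(1+\|\nabla E\|)$, and $\mathbb E_\pi e^{a\|\nabla E\|}<\infty$ for every $a>0$.

## IV. Ergodicity of the Measurements

The position of agent 1 is not stationary, so we use the increments $Y_k=y_{k+1}-y_k$. Let $\rho_{\theta,\nu}$ be the law of $(Y_0,Y_1,\dots)$ when $x_{0,\perp}\sim\pi$. Its empirical version is

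$$
\rho_T=\frac1T\sum_{k=0}^{T-1}\delta_{(Y_k,\dots,Y_{T-1},0,0,\dots)} . \tag{5}
$$

**Proposition 2.** For every initial condition, $\rho_T\to\rho_{\theta,\nu}$ weakly, almost surely.

Thus a single trajectory determines $\rho_{\theta,\nu}$. The next result removes the sampling and the sensor noise from the problem.

**Proposition 3.** If $\rho_{\theta,\nu}=\rho_{\tilde\theta,\tilde\nu}$, then in stationarity the continuous-time processes $(x^1_t-x^1_0)_{t\ge0}$ and $(\tilde x^1_t-\tilde x^1_0)_{t\ge0}$ have the same law. In particular, $\sigma=\tilde\sigma$.

## V. Identifiability of the Network

**Theorem 1.** Let $\theta$ and $\tilde\theta$ be nonlinear networks, possibly of different sizes, and let $\nu,\tilde\nu$ be arbitrary. If $\rho_{\theta,\nu}=\rho_{\tilde\theta,\tilde\nu}$, then $\theta$ and $\tilde\theta$ are isomorphic. Consequently, the measurements (2) of two non-isomorphic nonlinear networks have mutually singular laws, whatever their initial conditions.

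**Corollary 1.** Consider the class of all networks with $\phi_{ij}=k_{ij}\phi$, where $n$, $(k_{ij})$, $\phi$ and $\sigma$ are unknown.

(a) If the true $\phi$ is not constant, then one trajectory (2) almost surely determines $n$, $\sigma$, $(k_{ij})$ and $\phi$ within this class, up to relabeling the hidden agents and the rescaling $(k,\phi)\mapsto(k/c,c\phi)$.

(b) If $\phi$ is constant, then for every $n\ge3$ there are non-isomorphic graphs that produce identical measurements.

**Example 2.** Let $\phi\equiv1$ and $k_{1j}=1$ for all $j\ne1$. Then
$$dx^1_t=n(\bar x_t-x^1_t)\,dt+\sigma\,dw^1_t,\qquad d\bar x_t=\frac\sigma n\sum_i dw_t^i .$$
The edges among the hidden agents do not appear. A star and a complete graph therefore give the same path of agent 1, which proves part (b). If $\phi$ is replaced by $(1+r^2)^{-\alpha}$, with $\alpha>0$ arbitrarily small, every hidden edge and its weight become identifiable.

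We now describe the steps of the proof of Theorem 1. By Proposition 3 and a common change of time scale, we may take $\sigma^2=2$. This leaves $E$ and $V$ unchanged.

### A. Virtual Sensors

Let $\mathcal F_0$ be the smallest family of functions that contains the $d$ coordinates of $x^1$ and is closed under $\Gamma$. Let $\mathcal F_{m+1}$ be the smallest family closed under $\Gamma$ that contains
$$\mathcal F_m\cup\{\Gamma(F,V):F\in\mathcal F_m\}.$$
We index the members of $\mathcal F_m$ by the formal expressions that define them. The index set $I_m$ is countable and is the same for all networks. The members of $\mathcal F_m$ are analytic, and they are the components of a map $\Phi_m:\mathbb R^{nd}\to\mathbb R^{I_m}$.

Let $B_m$ be the set of agents within graph distance $2m$ of agent 1. Each round of the construction uncovers two more layers of the graph.

**Proposition 4.** The map $\Phi_m$ depends only on $x^{B_m}$. If the network is nonlinear, its rank equals $d|B_m|$ outside a closed set of measure zero.

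### B. Recovery of the Effective Potential

Quadratic covariation turns two sensors $F,G$ into the sensor $\Gamma(F,G)$. When the sensors give local coordinates on $\mathbb R^{B_m}$, small shifts of the path also produce the sensors $\Gamma(F,V)$. Proposition 4 allows us to repeat these operations until all agents are reached.

**Proposition 5.** Under the hypotheses of Theorem 1, $n=\tilde n$, and there is an affine isometry $g$ of $\mathbb R^{nd}$ such that $(gx)^1=x^1$ for all $x$ and $\tilde V\circ g-V$ is constant.

### C. Recovery of the Graph

An isometry could mix the hidden agents, as happens in linear realization theory. Nonlinearity rules this out.

**Proposition 6.** If two nonlinear networks with the same $\sigma$ are related as in the conclusion of Proposition 5, then they are isomorphic.

## VI. Learning Procedure

### A. Learning Algorithm

Define
$$
\operatorname{dist}(\theta,\tilde\theta)=|\sigma-\tilde\sigma|+\min\ \max_{i\sim j}\ \sup_{r\ge0}\frac{r\,|\phi_{ij}(r)-\tilde\phi_{ij}(r)|}{1+r^2}.
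$$
The minimum is over the relabelings of the hidden agents that make the two graphs equal, and it is $+\infty$ if there are none. A finite distance therefore means that the graph is exactly right.

**Assumption 3.** The hypothesis space $\mathcal H$ is a set of nonlinear networks that is sequentially compact for $\operatorname{dist}$. Over $\mathcal H$, the matrices $Df_{ij}$ are uniformly bounded and $r^2\phi_{ij}(r)\to\infty$ uniformly. The set $\mathcal V$ of candidate sensor-noise laws is weakly compact, and the true pair $(\theta,\nu)$ lies in $\mathcal H\times\mathcal V$.

For instance, $\mathcal H$ may consist of all connected graphs up to a given size with $\phi_{ij}=k_{ij}(1+r^2)^{-\alpha_{ij}}$, where $(k_{ij},\alpha_{ij},\sigma)$ lies in a compact subset of $(0,\infty)\times(0,1)\times(0,\infty)$.

Let $d_w$ be a metric for weak convergence, and take a measurable choice of

$$
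(\hat\theta_T,\hat\nu_T)\in\operatorname*{arg\,min}_{(\tilde\theta,\tilde\nu)\in\mathcal H\times\mathcal V}d_w\big(\rho_T,\rho_{\tilde\theta,\tilde\nu}\big). \tag{6}
$$

**Theorem 2.** Under Assumption 3, the minimum in (6) is attained, and $\operatorname{dist}(\hat\theta_T,\theta)\to0$ almost surely. In particular, almost surely the estimated graph is exact for all sufficiently large $T$.

### B. Discrete-Time Networks with Bounded Noise

Consider the recursion of [1] with step $\tau=h/M$ and diffusively scaled noise:

$$
x^i_{t+1}=x^i_t+\tau\sum_{j\sim i}\phi_{ij}\big(\|x^j_t-x^i_t\|\big)(x^j_t-x^i_t)+\sigma\sqrt\tau\,\omega^i_t,\qquad t\in\mathbb Z_+ . \tag{7}
$$

The $\omega^i_t$ are i.i.d., bounded and centered, with identity covariance. The initial state is bounded and independent of the noise. Neither law depends on $M$.

**Theorem 3.** Under Assumption 3, apply (6) to the data $y_k=x^1_{kM}+v_k$ generated by (7). Then $\operatorname{dist}(\hat\theta_T,\theta)\to0$ in probability as $T,M\to\infty$, with no relation required between $T$ and $M$.

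## VII. Conclusions

In a noise-driven network with nonlinear analytic couplings, the motion of any one agent encodes the whole graph and all interaction laws. Knowledge of the graph and measurements of the other agents, both assumed in [1], are not needed for identifiability or consistency. The proof relies on analyticity and on symmetric interactions. We do not obtain a convergence rate or an efficient algorithm for (6), and exact identifiability of (7) at a fixed step remains open.

## References

[1] A. Amini, Q. Sun, N. Motee, "Learning nonlinear couplings in network of agents from a single sample trajectory," arXiv:2211.11069.

[2] F. Lu, M. Maggioni, S. Tang, "Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories," arXiv:2007.15174.

[3] X. Wang, I. Seroussi, F. Lu, "Optimal minimax rate of learning nonlocal interaction kernels," arXiv:2311.16852.

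[4] A. Santos, V. Matta, A. H. Sayed, "Topology inference over networks with nonlinear coupling," arXiv:1906.09029.

[5] Q. Lang, X. Wang, F. Lu, M. Maggioni, "Interacting particle systems on networks: joint inference of the network and the interaction kernel," arXiv:2402.08412.

[6] D. Liu, T. Gao, J. Duan, "Joint discovery of graph structure and dynamics in stochastic interacting particle systems," arXiv:2606.18279.

[7] J. Gonçalves, S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Autom. Control* 53, 2008.

[8] H. Haehne, J. Casadiego, J. Peinke, M. Timme, "Detecting hidden units and network size from perceptible dynamics," *Phys. Rev. Lett.* 122, 158301, 2019.

[9] M. Porfiri, "Validity and limitations of the detection matrix to determine hidden units and network size from perceptible dynamics," *Phys. Rev. Lett.* 124, 168301, 2020.

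[10] M. Tyloo, R. Delabays, "System size identification from sinusoidal probing in diffusive complex networks," *J. Phys. Complex.* 2, 025016, 2021.

[11] M. Tyloo, R. Delabays, P. Jacquod, "Reconstructing network structures from partial measurements," *Chaos* 31, 103117, 2021.

[12] G. A. Pavliotis, A. Zanoni, "Eigenfunction martingale estimators for interacting particle systems and their mean field limit," *SIAM J. Appl. Dyn. Syst.* 21, 2022.

[13] F. Takens, "Detecting strange attractors in turbulence," Lecture Notes in Math. 898, 1981.

[14] R. Vizuete, J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636.

[15] R. Anantharaman, R. Vizuete, J. M. Hendrickx, A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943.

[16] L. P. Hansen, J. A. Scheinkman, "Back to the future: generating moment implications for continuous-time Markov processes," *Econometrica* 63, 1995.

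[17] S. Roelly, M. Thieullen, "A characterization of reciprocal processes via an integration by parts formula on the path space," *Probab. Theory Relat. Fields* 123, 2002.

[18] A. Singer, R. R. Coifman, "Non-linear independent component analysis with diffusion maps," *Appl. Comput. Harmon. Anal.* 25, 2008.

[19] R. Mendes, M. Radeschi, "Laplacian algebras, manifold submetries, and the inverse invariant theory problem," *Geom. Funct. Anal.* 30, 2020.

[20] I. Karatzas, S. Shreve, *Brownian Motion and Stochastic Calculus*, Springer, 1991.

[21] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[22] A. Kulik, M. Scheutzow, "A coupling approach to Doob's theorem," *Rend. Lincei Mat. Appl.* 26, 2015.

[23] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

## Appendix A. Related Theorems

**Theorem 4** (Girsanov's and Doob's theorems for gradient diffusions [20]–[22]). Let $E$ be a smooth function with bounded Hessian on a Euclidean space, and let $dx_t=-\nabla E(x_t)dt+\sqrt2\,dw_t$.

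(a) From any initial point, the law of the path on $[0,S]$ has density
$$\exp\Big(\tfrac12E(x_0)-\tfrac12E(x_S)-\int_0^SV_E(x_t)\,dt\Big)$$
with respect to the law of $x_0+\sqrt2\,w$.

(b) Suppose that $\pi\propto e^{-E}dx$ is a probability measure. Then the transition operators $P_t$ form a strongly continuous semigroup of self-adjoint contractions on $L^2(\pi)$. Moreover, $P_t(x,\cdot)\to\pi$ in total variation for every $x$.

**Theorem 5** (Cameron–Martin [20]). Let $\mathbb W$ be the law of $x_0+\sqrt2\,w$ on $[0,1]$, with $x_0$ distributed according to Lebesgue measure. For $\eta\in C_c^\infty((0,1))$ with values in the state space, and measurable $H\ge0$,
$$\mathbb W[H(x)]=\mathbb W[H(x+\eta)\,e_\eta(x)],\qquad e_\eta(x)=\exp\Big(\tfrac12\int_0^1\ddot\eta_t\cdot x_t\,dt-\tfrac14\int_0^1\|\dot\eta_t\|^2dt\Big).$$

**Theorem 6** (diffusion approximation [23, Sec. 11.2]). Let $b$ be Lipschitz, and let the $\omega_t$ be i.i.d., bounded and centered, with identity covariance. Interpolate the chain $x_{t+1}=x_t+\tau b(x_t)+\sigma\sqrt\tau\,\omega_t$ linearly on the time grid $\tau\mathbb Z_+$. If $\tau\to0$ and the initial points converge, the interpolation converges in law to the solution of $dx=b(x)dt+\sigma dw$ started at the limit point.

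We also use two elementary facts. A nonzero analytic function on $\mathbb R^N$ vanishes only on a null set. A smooth map with orthogonal Jacobian on a connected open set is the restriction of an affine isometry.

## Appendix B. Proofs

*Proof of Proposition 1.* Drop the edge indices and write $z=re$ with $\|e\|=1$. Then

$$
Df(z)=\tfrac{2}{\sigma^2}\big(\phi(r)I+r\phi'(r)ee^T\big),\qquad \|D^2f(z)\|\le C\big(|\phi'(r)|+r|\phi''(r)|\big), \tag{8}
$$

which gives (a). As a function of $r$, $W$ satisfies $rW'(r)\to\infty$. Hence $W$ is bounded below and $W/\log r\to\infty$. By connectivity, every $x\in\mathcal D^\perp$ has an edge of length at least $c\|x\|$, which gives (b).

By (a), $D^2E$ and $D^3E$ are bounded. The first claim in (c) follows from $\nabla V=\frac12D^2E\,\nabla E-\frac12\nabla\Delta E$. A bounded Hessian also gives $\|\nabla E\|^2\le C(E-\inf E)$. Since $e^{-E/2}$ is integrable on $\mathcal D^\perp$, the second claim follows. ∎

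*Proof of Proposition 2.* In stationarity, $(x_{kh,\perp})_k$ is mixing by Theorem 4(b). It remains mixing when joined with the independent i.i.d. sequences $(\bar x_{(k+1)h}-\bar x_{kh})_k$ and $(v_k)_k$. Since $x^1=\bar x+x^1_\perp$, the sequence $(Y_k)$ is a factor of the joint sequence and is ergodic. Apply Birkhoff's theorem to a countable convergence-determining family of bounded continuous functions of finitely many coordinates.

For any other initial condition, the law of $x_{h,\perp}$ is absolutely continuous with respect to $\pi$ by Theorem 4(a). The same limit therefore holds. ∎

*Proof of Proposition 3.* Let $P_t$ be the semigroup of $x_\perp$. For $\lambda\in\mathbb R^d$, let $U_\lambda$ be the unitary operator of multiplication by $e^{\mathrm i\lambda\cdot x_\perp^1}$ on $L^2(\pi)$. Then
$$P^\lambda_t=e^{-t\sigma^2\|\lambda\|^2/(2n)}\,U_\lambda^{-1}P_tU_\lambda$$
is a strongly continuous semigroup of self-adjoint contractions. Hence $0\le P_h^\lambda\le I$ and $P^\lambda_t=(P^\lambda_h)^{t/h}$.

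By the Markov property, the joint characteristic function of the increments of $x^1$ over consecutive intervals of lengths $t_1,\dots,t_p$ is
$$\Psi_\lambda(t_1,\dots,t_p)=\mathbb E_\pi\big[P^{\lambda_1}_{t_1}\cdots P^{\lambda_p}_{t_p}1\big],\qquad\lambda=(\lambda_1,\dots,\lambda_p).$$
When the lengths are positive multiples of $h$, the corresponding characteristic function for $y$ is $c(\lambda)\Psi_\lambda$, where
$$c(\lambda)=\hat\nu(-\lambda_1)\,\hat\nu(\lambda_1-\lambda_2)\cdots\hat\nu(\lambda_{p-1}-\lambda_p)\,\hat\nu(\lambda_p)$$
and $\hat\nu$ is the characteristic function of $\nu$. The factor $c(\lambda)$ does not depend on the lengths. Thus $c\Psi_\lambda=\tilde c\tilde\Psi_\lambda$ for all such lengths.

For $t>0$, the function $s\mapsto s^{t/h}$ is a uniform limit on $[0,1]$ of polynomials without constant term. By the spectral theorem and multilinearity, $c\Psi_\lambda=\tilde c\tilde\Psi_\lambda$ for all positive lengths. Letting the lengths tend to zero gives $c=\tilde c$.

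Since $c(\lambda)\neq0$ near $\lambda=0$, we have $\Psi_\lambda=\tilde\Psi_\lambda$ there. The increments of $x^1$ have all exponential moments, by Proposition 1(c) and Jensen's inequality. Both sides are therefore analytic in $\lambda$ and agree everywhere. Finally, the quadratic variation of $x^1$ determines $\sigma$. ∎

Three lemmas precede the proof of Proposition 4. The first is the classical uniqueness of a ground state.

**Lemma 1.** Let $E_1,E_2$ be smooth functions on a Euclidean space, with bounded Hessians and $E_k(x)/\log\|x\|\to\infty$. If $V_{E_2}-V_{E_1}$ is constant, then $E_2-E_1$ is constant. Moreover, $V_{E_1}$ is invariant under no nonzero translation.

*Proof.* By symmetry, assume $V_{E_2}-V_{E_1}=c\le0$. With $G=E_2-E_1$,
$$4c=\|\nabla G\|^2-2e^{E_1}\operatorname{div}(e^{-E_1}\nabla G).$$
Integrate against $e^{-E_1}$. The divergence term contributes zero, because $\nabla G$ grows at most linearly and $e^{-E_1}$ decays faster than every power. Hence $\nabla G=0$.

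If $V_{E_1}$ is invariant under translation by $a$, then $E_1(\cdot+a)-E_1$ is constant by the first part. For $a\ne0$, this contradicts $E_1(ka)\to\infty$ as $k\to\pm\infty$. ∎

**Lemma 2.** Let $f=f_{ij}$ with $\phi_{ij}$ nonconstant. For nonzero $a,\xi\in\mathbb R^d$, the function $z\mapsto a\cdot Df(z)\xi$ is not constant.

*Proof.* Let $p\geq1$ be the order of the first nonzero Taylor coefficient of $\phi_{ij}-\phi_{ij}(0)$. If the function were constant, the coefficient of $r^p$ in (8) would give
$$a\cdot\xi+p\,(a\cdot e)(\xi\cdot e)=0\qquad\text{for all unit vectors }e.$$
Taking $e=a/\|a\|$ gives $a\cdot\xi=0$. Then a product of two nonzero linear forms vanishes identically, which is impossible. ∎

The next lemma is the central step. We place the agents far apart and move agent $i$ past each of its neighbors in turn.

**Lemma 3.** Let the network be nonlinear. Fix an agent $i$, and for $j\sim i$ let
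$$b_j(x)=\sum_{l\sim j,\ l\ne i}f_{jl}(x^l-x^j).$$
There is a nonempty open set $\mathcal U\subset\mathbb R^{nd}$ such that the following hold for all $x\in\mathcal U$ and $\xi\in\mathbb R^{nd}$.

(a) If $\xi^i=0$ and $u\mapsto\partial_\xi V(x[i\leftarrow u])$ is affine, then $\xi^j=0$ and $\partial_\xi b_j(x)=0$ for all $j\sim i$.

(b) If $j\sim i$, $\xi^j=0$, and $\partial_\xi b_j(x[j\leftarrow u])=0$ for all $u$, then $\xi^l=0$ for all $l\sim j$ with $l\neq i$.

*Proof.* Choose $x_*$ with distinct blocks such that, for every $j\sim i$, the vector
$$\bar a_j=\sum_{l\ne i,j}(s_{il}-s_{jl})(x_*^j-x_*^l)$$
is nonzero unless all the coefficients $s_{il}-s_{jl}$ vanish. This excludes only finitely many proper subspaces. We show that the open unit ball around $\Lambda x_*$ has both properties for all large $\Lambda$.

(a) Suppose the claim fails along a sequence $\Lambda\to\infty$, with $x$ and $\xi$ depending on $\Lambda$. Put $\beta_j=\partial_\xi b_j(x)$ and normalize so that
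$$\sum_{j\sim i}\big(\|\xi^j\|+\|\beta_j\|\big)=1.$$
Along a subsequence, $\xi^j\to\bar\xi^j$ and $\beta_j\to\bar\beta_j$ for all $j\sim i$. We obtain a contradiction by showing that all these limits vanish.

Fix $j\sim i$. Write $f=f_{ij}$, $W=W_{ij}$, $z=u-x^j$, and
$$q=\|f\|^2-2\operatorname{div}f=4V_W.$$
Until the end of part (a), sums over $l$ run over the neighbors of $i$ other than $j$. Put $f_l=f_{il}(u-x^l)$, $c=\sum_lf_l$ and $\gamma=\sum_ls_{il}$. At the point $x[i\leftarrow u]$,
$$\nabla_iE=f(z)+c,\qquad \nabla_jE=-f(z)-b_j,\qquad\nabla_lE=-f_l-b_l .$$
Hence, up to terms that do not involve $u$,
$$2V=q(z)+f(z)\cdot(c+b_j)+Q,\qquad Q=\tfrac12\|c\|^2+\sum_l\Big(\tfrac12\|f_l+b_l\|^2-2\operatorname{div}f_l\Big).$$

For fixed $z$, Proposition 1(a) gives $f_l,b_l=O(\Lambda)$, $D^2f_l=o(1)$, and
$$f_l=f_{il}(x^j-x^l)+s_{il}z+o(1),\qquad Df_l=Df_{il}(x^j-x^l)+o(1/\Lambda)=s_{il}I+o(1).$$
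Now
$$\partial_\xi Q=-c\cdot\sum_lDf_l\,\xi^l+\sum_l(f_l+b_l)\cdot(\beta_l-Df_l\,\xi^l)+2\sum_l\xi^l\cdot\nabla\operatorname{div}f_l .$$
The last sum is $o(1)$. In each remaining scalar product, the first factor is $O(\Lambda)$ and is affine in $z$ up to $o(1)$. The second factor is bounded and is constant in $z$ up to $o(1/\Lambda)$. So $\partial_\xi Q$ is an affine function of $z$, depending on $\Lambda$, plus $o(1)$.

Define
$$a_j=b_j+\sum_lf_{il}(x^j-x^l),\qquad\mu_j=\bar\beta_j-\sum_ls_{il}\bar\xi^l ,$$
and note that $a_j/\Lambda\to\bar a_j$. Differentiating the other terms of $2V$ and using the hypothesis, we find that
$$\xi^j\cdot\nabla q(z)+(a_j+\gamma z)\cdot Df(z)\xi^j-\mu_j\cdot f(z)$$
is affine in $z$ up to an error that tends to zero pointwise. The functions $f$ and $\nabla q$ are odd, while $Df$ is even. The even part gives

$$
a_j\cdot\big(Df(z)-Df(0)\big)\xi^j\to0\quad\text{for every }z. \tag{9}
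$$

A pointwise limit of linear functions is linear, so the odd part gives

$$
z\mapsto\bar\xi^j\cdot\nabla q(z)+\gamma z\cdot Df(z)\bar\xi^j-\mu_j\cdot f(z)\quad\text{is linear.} \tag{10}
$$

Suppose that $\bar\xi^j\ne0$. By Assumption 2 there are three cases.

*Case 1: $\bar a_j\ne0$.* Dividing (9) by $\Lambda$ shows that $\bar a_j\cdot Df(z)\bar\xi^j$ is constant. This contradicts Lemma 2.

*Case 2: $\bar a_j=0$, and the limits $s$ are positive on all edges.* By the choice of $x_*$, agents $i$ and $j$ have the same neighbors apart from each other, and $s_{il}=s_{jl}$. Therefore
$$\beta_j=\sum_lDf_{jl}(x^l-x^j)(\xi^l-\xi^j)\to\sum_ls_{il}(\bar\xi^l-\bar\xi^j),$$
so $\mu_j=-\gamma\bar\xi^j$. Then (10) says that $\bar\xi^j\cdot\nabla(q+\gamma z\cdot f)$ is linear. The function $q+\gamma z\cdot f$ is radial, so restricting to the line through $\bar\xi^j$ shows that it is affine in $\|z\|^2$.

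Let $W_1=W+\gamma\|z\|^2/4$. Then
$$4V_{W_1}=q+\gamma z\cdot f+\gamma^2\|z\|^2/4-\gamma d$$
is also affine in $\|z\|^2$. By its behavior at infinity, the coefficient of $\|z\|^2$ is $\kappa^2$, where $\kappa=s_{ij}+\gamma/2>0$. Lemma 1, applied to $W_1$ and $\kappa\|z\|^2/2$, shows that $W$ is quadratic. This contradicts nonlinearity.

*Case 3: all limits $s$ vanish.* Then $\gamma=0$. The linear function in (10) is $o(\|z\|)$, so it is zero. Regard $q$ and $W$ as functions of $r=\|z\|$. Restricting to the line through $\bar\xi^j$ gives $q'=\alpha W'$ for a constant $\alpha$, so $q=\alpha W+\text{const}$.

We have $W\to\infty$, $W'>0$ eventually, and $W''\to0$. L'Hôpital's rule gives $(W')^2/W\to0$. Since $\operatorname{div}f$ is bounded, $q/W\to0$, and so $\alpha=0$. Thus $V_W$ is constant, which contradicts the last claim of Lemma 1.

Hence $\bar\xi^j=0$ for all $j\sim i$. Now (10) says that $\bar\beta_j\cdot f$ is linear, and Lemma 2 gives $\bar\beta_j=0$. This contradicts the normalization.

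(b) The hypothesis says that $\sum_{l\sim j,\,l\ne i}Df_{jl}(x^l-u)\xi^l=0$ for all $u$. If the claim fails along $\Lambda\to\infty$, normalize these $\xi^l$ and pass to limits $\bar\xi^l$ that are not all zero. Fix $l$ and take $u=x^l-z$. In the limit, all other terms are independent of $z$, so $Df_{jl}(z)\bar\xi^l$ is constant. Lemma 2 gives $\bar\xi^l=0$ for each $l$, a contradiction. ∎

*Proof of Proposition 4.* The gradient $\nabla_iV$ involves only agents within distance two of $i$. The first claim follows by induction.

The rank claim is clear for $m=0$. Assume it for $m$. Let $H(x)$ be the span of the vectors $\nabla F(x)$, $F\in\mathcal F_{m+1}$, and let $\mathcal R$ be the set where its dimension is maximal. By analyticity, $\mathcal R$ is open and has a null complement.

Call an analytic function $G$ *visible* if $\nabla G(x)\in H(x)$ on $\mathcal R$. A vector-valued function is visible if its components are. Visibility amounts to the vanishing of analytic minors, so it suffices to check it on a nonempty open subset of $\mathcal R$.

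Near a point of $\mathcal R$, a visible function is a smooth function of finitely many members of $\mathcal F_{m+1}$. By the chain rule, the visible functions are therefore closed under $\Gamma$.

Fix $i\in B_m$. By the induction hypothesis, each coordinate of $x^i$ has the form $\chi(F_1,\dots,F_N)$, with $F_p\in\mathcal F_m$, on some open subset of $\mathcal R$. The corresponding coordinate of $\nabla_iV$ equals
$$\sum_p\partial_p\chi(F_1,\dots,F_N)\,\Gamma(F_p,V)$$
there. Thus $x^i$ and $\nabla_iV$ are visible. Applying $\Gamma$ with the coordinates of $x^i$ shows that all higher $x^i$-derivatives of $V$ are visible.

Let $x\in\mathcal U\cap\mathcal R$ and $\xi\perp H(x)$. Then $\xi^i=0$. Moreover, all derivatives of positive order of the analytic function $u\mapsto\partial_\xi V(x[i\leftarrow u])$ vanish at $u=x^i$, so this function is constant. Lemma 3(a) now shows that $x^j$ and $b_j$ are visible for every $j\sim i$.

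It follows that all $x^j$-derivatives of $b_j$ are visible. The same argument with Lemma 3(b) shows that $x^l$ is visible for every $l\sim j$. Since $i\in B_m$ was arbitrary, $H(x)=\mathbb R^{B_{m+1}}$ on $\mathcal R$. ∎

The sensors need not determine the state globally, for instance when the graph has symmetries. The next lemma shows that at points of full rank every such ambiguity is an isometry.

**Lemma 4.** Let $\Phi=(F_\alpha)$ and $\tilde\Phi=(\tilde F_\alpha)$ be families of analytic functions on $\mathbb R^N$ with the same index set. Suppose that an operation $*$ on the indices satisfies
$$F_{\alpha*\beta}=\Gamma(F_\alpha,F_\beta),\qquad \tilde F_{\alpha*\beta}=\Gamma(\tilde F_\alpha,\tilde F_\beta).$$
If $\Phi$ has rank $N$ at $a$ and $\Phi(a)=\tilde\Phi(\tilde a)$, then there is an affine isometry $g$ with $ga=\tilde a$ and $\tilde\Phi\circ g=\Phi$ on $\mathbb R^N$.

*Proof.* Choose components $\psi=(F_1,\dots,F_N)$ that form a chart at $a$, and let $\mathsf M=D\psi\,D\psi^T$. The entries of $\mathsf M$ are components of $\Phi$. Hence $\tilde{\mathsf M}(\tilde a)=\mathsf M(a)$ is invertible, and $\tilde\psi$ is a chart at $\tilde a$.

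In the chart,
$$\frac{\partial G}{\partial\psi_p}=\sum_k(\mathsf M^{-1})_{pk}\,\Gamma(F_k,G).$$
By induction, each $\psi$-derivative of $F_\alpha$ is a polynomial in the components of $\Phi$ and in $1/\det\mathsf M$. The same polynomial applies to the second family. So $F_\alpha\circ\psi^{-1}$ and $\tilde F_\alpha\circ\tilde\psi^{-1}$ have the same Taylor series at $\psi(a)$. They therefore agree on a ball where both inverse charts are defined, and this ball does not depend on $\alpha$.

Thus $g=\tilde\psi^{-1}\circ\psi$ satisfies $\tilde\Phi\circ g=\Phi$ near $a$. In particular $\tilde{\mathsf M}\circ g=\mathsf M$, which gives $Dg\,Dg^T=I$. So $g$ is the restriction of an affine isometry, and the identity extends to $\mathbb R^N$ by analyticity. ∎

Recall that $\sigma^2=2$. Let $\mathbb Q$ be the σ-finite law on $C([0,1];\mathbb R^{nd})$ of (1) started from the measure $Z^{-1}e^{-E}dx$, where $Z=\int e^{-E}dx^2\cdots dx^n$. This measure is invariant. In the coordinates $(x^1,x_\perp)$ it is the product of Lebesgue measure and $\pi$. By Theorem 4(a),

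$$
\frac{d\mathbb Q}{d\mathbb W}=Z^{-1}\exp\Big(-\tfrac12E(x_0)-\tfrac12E(x_1)-\int_0^1V(x_t)\,dt\Big). \tag{11}
$$

Let $\Omega$ be a nonempty open set on which $x^1$ is bounded, and let $\mathbb Q_\Omega$ be the restriction of $\mathbb Q$ to paths that stay in $\Omega$. This measure is finite and nonzero. Invariance and Proposition 1(c) give

$$
\sup_{t\in[0,1]}\mathbb Q_\Omega\big[e^{a\|\nabla E(x_t)\|}\big]<\infty\qquad\text{for all }a>0 . \tag{12}
$$

Below, a "law" under $\mathbb Q_\Omega$ means an image measure, without normalization.

**Lemma 5.** Let $\mathcal O\subset\mathbb R^N$ be an open ball, and let $B$ be a set of agents with $d|B|=N$. Let $\mathcal S$ be a nonempty countable family of affine isometries $g:\mathbb R^N\to\mathbb R^B$, with linear parts $R_g$, such that the sets $g\mathcal O$ are disjoint. Suppose that $x^1$ is bounded on $\Omega=\{x:x^B\in\bigcup_g g\mathcal O\}$. For a path whose $B$-blocks stay in $g\mathcal O$, set
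$$\zeta_t=g^{-1}x^B_t,\qquad A_t=R_g^T\nabla_BV(x_t).$$
Define the same objects for a second network, using the same ball $\mathcal O$. If $\zeta$ under $\mathbb Q_\Omega$ and $\tilde\zeta$ under $\tilde{\mathbb Q}_{\tilde\Omega}$ have the same law, then so do $(\zeta,A)$ and $(\tilde\zeta,\tilde A)$.

*Proof.* Let $G\ge0$ be a bounded measurable functional that vanishes on paths leaving a compact set $K\subset\mathcal O$. Let $\eta\in C_c^\infty((0,1);\mathbb R^N)$ be small enough that $K+\eta_t\subset\mathcal O$ for all $t$. Put
$$J(\eta)=\int_0^1\big[V(x_t+R_g\eta_t)-V(x_t)\big]\,dt,$$
where the shift acts on the blocks in $B$.

For fixed $g$, apply Theorem 5 with the shift $R_g\eta$ to the product of $(G/e_\eta)(\zeta-\eta)$ and the density (11). The endpoints are unchanged, and $e_{R_g\eta}(x)=e_\eta(\zeta)$. Summing over $g$ gives

$$
\mathbb Q_\Omega\big[(G/e_\eta)(\zeta-\eta)\big]=\mathbb Q_\Omega\big[G(\zeta)\,e^{-J(\eta)}\big]. \tag{13}
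$$

The left side is the same for both networks, and therefore so is the right side.

Let $\eta_1,\dots,\eta_p$ have disjoint supports. Then $J$ is additive over these shifts. Expanding the product and using (13) shows that, for small $\epsilon$,
$$\mathbb Q_\Omega\Big[G(\zeta)\prod_{k=1}^p\frac{1-e^{-J(\epsilon\eta_k)}}{\epsilon}\Big]$$
is the same for both networks. By Proposition 1(c) and the Lipschitz continuity of $\nabla E$,
$$|J(\epsilon\eta_k)|\le C\epsilon\Big(1+\int_0^1\|\nabla E(x_t)\|\,dt\Big).$$
So (12) and Jensen's inequality justify dominated convergence as $\epsilon\to0$. The limit is
$$\mathbb Q_\Omega\Big[G(\zeta)\prod_{k=1}^p\int_0^1\eta_k(t)\cdot A_t\,dt\Big].$$

The moments $\mathbb Q_\Omega[G(\zeta)\,A_{t_1}\otimes\dots\otimes A_{t_p}]$ are continuous in the times, by path continuity and (12). Letting the $\eta_k$ concentrate, we see that these moments agree for the two networks at distinct times in $(0,1)$. By continuity they agree at all times.

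By (12), the vectors $A_t$ have all exponential moments. Their finite-dimensional laws under $G(\zeta)\mathbb Q_\Omega$ are therefore determined by their moments. Letting $K$ increase to $\mathcal O$ completes the proof. ∎

*Proof of Proposition 5.* We prove the following statement by induction.

> $(S_m)$: There is a set $U_m\subset\mathbb R^{I_m}$ such that $\Omega_m=\Phi_m^{-1}(U_m)$ and $\tilde\Omega_m=\tilde\Phi_m^{-1}(U_m)$ are nonempty open sets on which $x^1$ is bounded. The process $\Phi_m(x_t)$ under $\mathbb Q_{\Omega_m}$ has the same law as $\tilde\Phi_m(\tilde x_t)$ under $\tilde{\mathbb Q}_{\tilde\Omega_m}$.

Under $\mathbb Q$, the path of agent 1 starts from Lebesgue measure and, independently of its starting point, has the stationary increments. So Proposition 3 gives $(S_0)$, with $U_0$ defined by $\|x^1\|<1$. Assume $(S_m)$.

*Step 1: matching points of full rank.* The laws of $x_0$ and $\tilde x_0$ are absolutely continuous. By Proposition 4, the images of the full-rank parts of $\Omega_m$ and $\tilde\Omega_m$ are σ-compact sets of full measure for the common nonzero law of $\Phi_m(x_0)$. They must intersect. Hence there are full-rank points $a,\tilde a$ with $\Phi_m(a)=\tilde\Phi_m(\tilde a)\in U_m$.

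The rank of $\Phi_m$ is the rank of its Gram matrix, whose entries are components of $\Phi_m$. So $d|B_m|=d|\tilde B_m|=:N$. We now regard $\Phi_m$ and $\tilde\Phi_m$ as maps on $\mathbb R^N$, and $a,\tilde a$ as points of $\mathbb R^N$.

*Step 2: local coordinates.* Choose a ball $\mathcal O\ni a$ on which $N$ components $\psi$ of $\Phi_m$ form a chart, with $U:=\Phi_m(\mathcal O)\subset U_m$. Let $\mathcal S$ and $\tilde{\mathcal S}$ be the sets of affine isometries satisfying $\Phi_m\circ g=\Phi_m$ and $\tilde\Phi_m\circ g=\Phi_m$, respectively. By Lemma 4, both are nonempty and
$$\Phi_m^{-1}(U)=\bigcup_{g\in\mathcal S}g\mathcal O,\qquad\tilde\Phi_m^{-1}(U)=\bigcup_{g\in\tilde{\mathcal S}}g\mathcal O .$$

These unions are disjoint. Indeed, suppose $g_1p_1=g_2p_2$ with $p_1,p_2\in\mathcal O$. Then $\psi(p_1)=\psi(p_2)$, so $p_1=p_2$. The isometry $g_2^{-1}g_1$ fixes this point and preserves $\psi$, so it is the identity nearby and hence everywhere. Since the sets $g\mathcal O$ are disjoint and open, both families are countable.

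A continuous path in either union stays in one set $g\mathcal O$, and $\zeta_t=(\psi|_{\mathcal O})^{-1}(\psi(x_t))$ is the same function of the sensors in both networks. Staying in $U$ is a measurable event of the sensor path, because it means staying in $\Phi_m(K)$ for one set $K$ of a compact exhaustion of $\mathcal O$. We may therefore restrict $(S_m)$ to this event. Then $\zeta$ and $\tilde\zeta$ have the same law.

*Step 3: new sensors.* By Lemma 5, $(\zeta,A)$ and $(\tilde\zeta,\tilde A)$ have the same law. Let $F\in\mathcal F_m$. The identities $F\circ g=F$ on $\mathcal S$ and $\tilde F\circ g=F$ on $\tilde{\mathcal S}$ give
$$\Gamma(F,V)(x_t)=\nabla F(\zeta_t)\cdot A_t,\qquad\Gamma(\tilde F,\tilde V)(\tilde x_t)=\nabla F(\tilde\zeta_t)\cdot\tilde A_t .$$
So the joint laws still agree after all the functions $\Gamma(F,V)$ are added.

For smooth $F$ and $G$, the quadratic covariation of $F(x_t)$ and $G(x_t)$ is $2\int_0^t\Gamma(F,G)(x_s)\,ds$. It is a limit in measure of sums of products of increments, also after restriction to an event of finite measure. Adding $\Gamma(F,G)$ to a family containing $F$ and $G$ therefore preserves equality of the joint laws. Induction on the length of an expression gives $(S_{m+1})$, with $U_{m+1}=U\times\mathbb R^{I_{m+1}\setminus I_m}$.

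*Step 4: conclusion.* Take $m$ so large that $B_m$ and $\tilde B_m$ contain all agents. Step 1 at level $m+1$ and Lemma 4 give $n=\tilde n$ and an affine isometry $g$ with $\tilde\Phi_{m+1}\circ g=\Phi_{m+1}$. In particular $(gx)^1=x^1$, and
$$\nabla F\cdot\nabla(\tilde V\circ g-V)=0\qquad\text{for all }F\in\mathcal F_m .$$
The vectors $\nabla F$ span $\mathbb R^{nd}$ almost everywhere, so $\tilde V\circ g-V$ is constant. ∎

*Proof of Proposition 6.* Write $gx=Ox+a$. By Lemma 1 applied on $\mathcal D^\perp$, the translations that preserve $V$ are exactly those in $\mathcal D$. The same holds for $\tilde V$, so $O\mathcal D=\mathcal D$. Apply Lemma 1 to $E$ and $\tilde E\circ g$ on $\mathcal D^\perp$. Both functions are invariant along $\mathcal D$, so

$$
\tilde E\circ g=E+\text{const}. \tag{14}
$$

For an edge $e=\{i,j\}$, let $H_e=\{\xi:\xi^i=\xi^j\}$. Consider the directions $\xi$ for which there is an $x$ such that $D^3E(x+t\xi)$ does not tend to zero as $t\to\infty$. By Proposition 1(a), every such direction lies in some $H_e$. Conversely, if $\xi$ lies in exactly one $H_e$, the limit is the third derivative of $x\mapsto W_{ij}(x^i-x^j)$. By nonlinearity, this is nonzero for some $x$. The closure of this set of directions is therefore $\bigcup_eH_e$.

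By (14), $O$ maps this union onto the corresponding union for $\tilde{\mathcal G}$. A subspace contained in a finite union of subspaces lies in one of them. So for each edge $e$ there is an edge $\tilde e$ with $OH_e=H_{\tilde e}$. The orthogonal reflection with fixed space $H_e$ is the map $S_e$ that swaps blocks $i$ and $j$. Hence $OS_e=S_{\tilde e}O$.

Suppose that $(Ox)^p=x^i$ for all $x$, and let $e=\{i,j\}$ be an edge. Then
$$(S_{\tilde e}Ox)^p=(OS_ex)^p=(S_ex)^i=x^j,$$
so $x^j$ is also a block of $Ox$. Starting from $(Ox)^1=x^1$ and using connectivity, we find that $O$ permutes the blocks and fixes the first. Relabel the agents so that $O=I$.

Both energies are even, so (14) implies that $\tilde E$ is invariant under translation by $2a$. By Proposition 1(b), $a\in\mathcal D$, and thus $\tilde E=E+\text{const}$. Finally, $\nabla_i\nabla_jE=-Df_{ij}(x^i-x^j)$ for $i\neq j$, and $f_{ij}(0)=0$. So $f_{ij}=\tilde f_{ij}$ for all pairs, and the graphs and coupling functions coincide. ∎

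*Proof of Theorem 1.* Combine Propositions 3, 5 and 6. Mutual singularity follows from Proposition 2. ∎

*Proof of Corollary 1.* Part (b) is Example 2. For (a), suppose that a second network in the class has the same $\rho$. If $\tilde\phi$ is nonconstant, Theorem 1 gives $k_{ij}\phi=\tilde k_{ij}\tilde\phi$ after relabeling, as required.

Suppose that $\tilde\phi$ is constant. Then $\tilde V$ is quadratic, so $\nabla_1^2\tilde V$ is constant. The passage from $(S_0)$ to $(S_1)$ uses only the full rank of $\Phi_0$, which holds for every network. The entries of $\nabla_1^2V$ belong to $\mathcal F_1$. By $(S_1)$ they are constant on a set of positive measure, hence everywhere. Then $u\mapsto\partial_\xi V(x[1\leftarrow u])$ is affine for every $x$ and $\xi$. This contradicts Lemma 3(a) for a nonzero $\xi$ supported on a neighbor of agent 1. ∎

*Proof of Theorem 2.* We first show that $(\theta,\nu)\mapsto\rho_{\theta,\nu}$ is continuous on $\mathcal H\times\mathcal V$. Along a convergent sequence, after relabeling, the graphs are eventually equal and the drifts converge locally uniformly, with a common Lipschitz constant. Assumption 3 gives a common integrable majorant for the functions $e^{-E}$ on $\mathcal D^\perp$, so the measures $\pi$ converge in total variation. By Gronwall's inequality, solutions with the same initial point and Brownian motion converge. Adding the independent sensor noise preserves weak convergence. This proves continuity, and the minimum in (6) is attained.

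By compactness and Theorem 1, for every $\epsilon>0$ there is $\delta>0$ such that, on $\mathcal H\times\mathcal V$,
$$d_w(\rho_{\tilde\theta,\tilde\nu},\rho_{\theta,\nu})\le2\delta\quad\Longrightarrow\quad\operatorname{dist}(\tilde\theta,\theta)\le\epsilon .$$
By (6) and the triangle inequality, $d_w(\rho_{\hat\theta_T,\hat\nu_T},\rho_{\theta,\nu})\le2d_w(\rho_T,\rho_{\theta,\nu})$. Thus, for any data,

$$
d_w(\rho_T,\rho_{\theta,\nu})\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\hat\theta_T,\theta)\le\epsilon . \tag{15}
$$

Proposition 2 completes the proof. ∎

*Proof of Theorem 3.* By (15), it suffices to show that $\rho_T\to\rho:=\rho_{\theta,\nu}$ in probability. Let $z_t=x_{t,\perp}$ and
$$\chi(z)=z\cdot\nabla E(z)=\frac{2}{\sigma^2}\sum_{i<j,\ i\sim j}\|z^i-z^j\|^2\,\phi_{ij}(\|z^i-z^j\|).$$
By Assumption 1, $\chi$ is bounded below, tends to infinity on $\mathcal D^\perp$, and satisfies $\|\nabla E\|^2\le C_1+C_2\chi$. For small $\tau$, (7) therefore gives
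$$\mathbb E\big[\|z_{t+1}\|^2-\|z_t\|^2\,\big|\,z_t\big]\le\tau\big(C-\tfrac{\sigma^2}2\chi(z_t)\big).$$
Summing shows that $(TM)^{-1}\sum_{t<TM}\mathbb E\chi(z_t)$ is bounded uniformly in $T$ and in large $M$.

For $kM\le t<(k+1)M$, Gronwall's inequality applied backward gives $\|z_{kM}\|\le C(\|z_t\|+N_k)$. Here $N_k$ is the largest norm of a partial sum of the noise terms in that block, and $\mathbb EN_k^2\le C$ by Doob's inequality. Hence the averaged laws
$$\bar\pi=\frac1T\sum_{k<T}\operatorname{Law}(z_{kM})$$
are tight. By Theorem 6, each limit point as $T,M\to\infty$ is invariant for $P_h$. By Theorem 4(b), it equals $\pi$.

Let $G$ be a bounded continuous function of finitely many increments, and fix $L$. Up to an error of order $L/T$, $\rho_T(G)$ is the mean of the sliding averages of $G$ over windows of length $L$. The Markov property, the convergence $\bar\pi\to\pi$ and Theorem 6 give
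$$\limsup_{T,M\to\infty}\mathbb E\big|\rho_T(G)-\rho(G)\big|\le\mathbb E_\rho\Big|\frac1L\sum_{k<L}G(Y_k,Y_{k+1},\dots)-\rho(G)\Big| .$$
The right side tends to zero as $L\to\infty$, by ergodicity. Applying this to a countable convergence-determining family of functions $G$ completes the proof. ∎
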